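\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ }
\newcommand{\qedd}{\hfill$\square$\medskip}

\begin{document}

\title{\huge Exact Sparse Recovery with $K+1$ L0 Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-sparse signal $\bx\in\mathbb{R}^{1\times N}$ is determined by $K+1$ random linear measurements $\by=\bx\bS$. When the entries of $\bS$ are i.i.d., however, the known efficient decoders need many more. Li and Zhang proposed i.i.d.\ $\alpha$-stable entries with $\alpha$ close to $0$ (``L0 projections'') and noticed that an idealized decoder needs only three measurements when $K=2$. We ask whether this coincidence with $K+1$ extends to every $K$.

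It does. We give a decoder which, for any fixed real $K$-sparse signal, stops after exactly $K+1$ L0 projections and returns the signal with probability $1-O(\alpha K^5\log N)$. It uses $O(NK^3)$ arithmetic operations and knows neither $K$ nor the magnitudes. A second decoder works for $\alpha$ as large as $c_\epsilon/\log N$. It recovers signals of dynamic range up to $2^{1/\alpha}$ from $(1+\epsilon)K$ measurements, in polynomial time for each fixed $\epsilon$. Thus an i.i.d.\ design can be decoded efficiently at the information-theoretic limit.

We also find the exact law of the number of measurements used by the idealized decoder. This number was estimated at $5K$; it is $K/e+O_P(\sqrt K)$.
\end{abstract}

\section{Introduction}

In compressed sensing, a signal $\bx\in\mathbb{R}^{1\times N}$ with $K$ nonzero coordinates is to be recovered from $\by=\bx\bS$, where the design matrix $\bS\in\mathbb{R}^{N\times M}$ is chosen in advance. Li and Zhang~\cite{LZ13} fill $\bS$ with i.i.d.\ symmetric $\alpha$-stable entries for a small $\alpha$, and decode from the ratios $y_j/s_{ij}$. They show that about $K\log(N/\delta)$ measurements detect all the zero coordinates with probability $1-\delta$. They also consider an ``idealized'' algorithm, in which $\alpha\to0$ and every recovered value is treated as exact. They estimate that it needs $5K$ measurements, and observe that three are enough for $K=2$.

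Three is $K+1$, the number needed by exhaustive search over all supports. This paper asks whether that is an accident of the smallest case.

\subsection{Main Results}

Throughout, $\bx$ is fixed, its support is $\Omega$, and probabilities refer to $\bS$. The rows of $\bS$ are $\bs_1,\dots,\bs_N$, and its columns correspond to measurements.

\begin{enumerate}
\item If $\alpha\le c\delta/(K^5\log N)$, then $K+1$ measurements and $O(NK^3)$ operations recover any real $K$-sparse signal with probability $1-\delta$ (Theorem~\ref{thm_main}). No decoder can do this with $K$ measurements.
\item If $\alpha\le c_\epsilon/\log N$, then $(1+\epsilon)K$ measurements and polynomial time suffice for signals whose nonzero magnitudes lie in $[1,2^{1/\alpha}]$ (Theorem~\ref{thm_eps}). For decoders with the same noise tolerance and $K\le N^{0.99}$, this range of $\alpha$ is optimal up to a factor $\log\log N$ (Sec.~\ref{sec_noise}).
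\item The idealized algorithm has a sharp threshold at $K/e$ measurements (Theorem~\ref{thm_ideal}).
\end{enumerate}

Running times count arithmetic operations on real numbers. The entries of $\bS$ span $O(\alpha^{-1}\log N)$ orders of magnitude with high probability, so it matters how small $\alpha$ must be. The span is polynomial in the first result and $O_\epsilon(\log^2N)$ in the second. Our constants are too poor to say anything about the value $\alpha=0.03$ used in the experiments of~\cite{LZ13}.

\subsection{Review of the $\alpha$-Stable Distribution}

We write $Z\sim S(\alpha,1)$ if $Ee^{\sqrt{-1}Zt}=e^{-|t|^\alpha}$. For i.i.d.\ copies $Z_l$, the sum $\sum_lb_lZ_l$ has the law of $(\sum_l|b_l|^\alpha)^{1/\alpha}Z$. Put $\beta=\alpha/(1-\alpha)$. By~\cite{CMS}, $Z=q(u)w^{-1/\beta}$, where $u$ is uniform, $w\sim exp(1)$ is independent of $u$, and $q$ is an explicit function. In particular, $|Z|^{-\beta}$ is exponential given $u$. As $\alpha\to0$, $|Z|^{-\alpha}$ converges in law to $exp(1)$~\cite{Cressie}.

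\begin{lemma}\label{lem_stable}
Let $\alpha\le1/4$, $\rho\ge1$ and $t\ge0$.
\begin{enumerate}
\item[(a)] $\PR(|Z|>\rho t)\ge\rho^{-\beta}\,\PR(|Z|>t)$. Hence, for every $a>0$,
\[\PR(|Z|>t,\ a\le|Z|\le\rho a)\le\beta\log\rho\cdot\PR(|Z|>t).\]
\item[(b)] For real $a$ and $0<\eta\le1/2$, $\ \PR(|Z|>t,\ |Z-a|\le\eta|Z|)\le\eta\,\PR(|Z|>t)$.
\item[(c)] $\PR(|Z|>t)\le4t^{-\alpha}$.
\item[(d)] Given weights $b_l>0$, let $D$ count the indices, other than the maximizer, for which $b_l|Z_l|$ is at least $1/\rho$ times the maximum. Then $\PR(D\ge n)\le(\beta\log\rho)^n$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app_stable}.\qedd

\subsection{The Proposed Elimination Algorithm}

Alg.~\ref{alg_main} reads the measurements one at a time. After reading $m$ of them, it holds a set $T$ of detected coordinates and a set $F\subset\{1,\dots,m\}$ of $m-|T|$ \emph{free} columns. One free column $j^*$ is \emph{active}. All vectors are restricted to the first $m$ columns. For $g\in\mathbb{R}^m$, let $\tilde g$ be what remains after subtracting the combination of the rows $\bs_i$, $i\in T$, that makes $g$ vanish outside $F$. This is well defined because, almost surely, every minor of $\bS$ is nonzero. The residual is $r=\tilde\by$, and $\be_k$ denotes the $k$-th unit vector.

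\begin{algorithm}[h]
{\small
\textbf{Start:} $m=1$, $T=\emptyset$, $F=\{1\}$, $j^*=1$, no groups. Repeat the following round.\smallskip

\textbf{Exchange:} While $|r_{j^*}|$ can be reduced by a factor of at least $2$ by replacing a column of $F\setminus\{j^*\}$ with another column of its group, make such a replacement.\smallskip

\textbf{Stopping:} If $r_{j^*}=0$, return the solution of $\by=\hat\bx\bS$ supported on $T$.\smallskip

\textbf{Grouping:} Assign each $k\le m$ to the group of the column $j\in F$ that maximizes $|(\tilde\be_k)_j/r_j|$.\smallskip

\textbf{Tie test:} For $i\notin T$ and $j\in F$, let $z_{i,j}=r_j/(\tilde\bs_i)_j$. Coordinate $i$ \emph{passes with partner} $j\ne j^*$ if $z_{i,j}$ and $z_{i,j^*}$ are its two smallest ratios in absolute value and $|z_{i,j}/z_{i,j^*}-1|\le1/(2N)$.\smallskip

\textbf{Update:} If some $i$ passes with partner $j$, add $i$ to $T$, delete $j$ from $F$, and dissolve the groups of $j$ and $j^*$. Otherwise read the next measurement, add its column to $F$, and make that column active.
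}
\caption{The elimination algorithm.}\label{alg_main}
\end{algorithm}

\section{Intuition}

\subsection{The Example $K=2$ and the Pigeonhole Principle}

For small $\alpha$, each sum $y_j=\sum_lx_ls_{lj}$ is dominated by one term. When $K=2$, two of three measurements are dominated by the same row $i$, so two of the ratios $y_j/s_{ij}$ nearly agree. This tie, which is what the gap estimator of~\cite{LZ13} looks for, identifies $i$. It gives $x_i$ only approximately, so we do not subtract an estimate. We eliminate the unknown $x_i$, at the price of one equation. Two equations and one unknown remain, and they tie exactly.

In general, $K+1$ measurements leave $n+1$ residuals when $n$ rows are undetected. The pigeonhole principle is therefore available at every stage.

\subsection{Two Obstacles}

After elimination, each residual mixes many measurements. Two residuals may then be dominated by the very same term $x_ls_{lk}$. Such a tie says nothing about $l$, since every row with a large $k$-th entry shows it too. The exchange step removes these ties. It usually cannot identify the column $k$, but it finds a column which is equivalent to $k$ at the current precision.

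The second obstacle is that a residual may have two largest terms of similar size. There are exponentially many states $(T,F)$, and a union bound over them would force $\alpha$ to be exponentially small. We instead compare the algorithm with a reference process in which the value of a term affects only one decision before its row is detected.

\section{Baselines}

Exhaustive search recovers a fixed signal from $K+1$ random measurements; see~\cite[Theorem~1]{Baron}. Efficient decoders for i.i.d.\ designs need more. With Gaussian entries and $K\ll N$, linear programming needs about $2K\log(N/K)$ measurements~\cite{DT}, and orthogonal matching pursuit succeeds with $2K\log(N-K)$~\cite{FR}. The order $K\log(N/K)$ remains sufficient under weak moment assumptions~\cite{LM}. The bounds for stable designs in~\cite{LZ13,LZZ} are of order $K\log N$. For very sparse Gaussian entries, the tie estimator uses $1.551eK\log(K/\delta)$ measurements~\cite{LZ14}.

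Smaller counts are known when the matrix or the signal has extra structure. Prony's method uses $2K$ Fourier measurements~\cite{FoR}. Unequal row scales allow successive cancellation from $5K$ measurements~\cite{FRG}, and widely separated magnitudes in the signal help in the same way~\cite{WR}. Spatially coupled matrices reach $(1+\epsilon)K$ when $K$ is proportional to $N$ and the empirical law of the signal is known~\cite{KMSSZ,DJM}. Lattice reduction goes below $K$ for discrete-valued signals~\cite{GZ}. We know of no earlier i.i.d.\ design shown to allow efficient recovery of real signals from $K+1$, or even $(1+\epsilon)K$, measurements.

Several of our tools are borrowed. The design and the ratio test come from~\cite{LZ13}, and ties also drive verification decoding~\cite{LuM}. The reference process resembles the Hungarian method~\cite{Kuhn}. Lemma~\ref{lem_sep} varies one weight at a time, as in the isolation lemma~\cite{MVV}. Alg.~\ref{alg_int} is a relative of interval passing~\cite{CSW}.

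\section{Analysis of the ``Idealized'' Algorithm}

As $\alpha\to0$, the ratio $y_j/s_{ij}$ tends to $x_i$ exactly when $|s_{ij}|$ is the largest entry of column $j$ among the unrecovered rows of $\Omega$. The idealized algorithm of~\cite{LZ13} is therefore the following process. Each column is an independent uniform ranking of $\Omega$. A row which heads two rankings is recovered and deleted from all of them. Let $M^*$ be the least number of columns with which all $K$ rows are recovered.

\begin{theorem}\label{thm_ideal}
Let $w_l,w_l'$ be i.i.d.\ $exp(1)$ and $X(t)=\sum_{l=1}^K1\{w_l\le t<w_l+w_l'\}$. Then $M^*$ has the law of $1+\max_tX(t)$. In particular $M^*\le K+1$, and
\[\PR\left(|M^*-1-K/e|>\sqrt{2K\log(4/\delta)}\right)\le\delta.\]
\end{theorem}
\pf A row which heads two rankings still does so after other rows are deleted, so the order of deletions is irrelevant. Let all $M$ columns be waiting at the start. Take a waiting column and reveal its first remaining row. If no column is parked at that row, park this one there. Otherwise delete the row and let both columns wait again.

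Each ranking has been revealed only through deleted rows, so the row we find is uniform among those remaining. This is the pill urn of Knuth and McCarthy~\cite{KM}. It is generated by giving each row a unit-rate Poisson clock and deleting the row at its second ring, and then $X(t)$ is the number of parked columns. The process gets stuck exactly when all $M$ columns are parked. Hence it succeeds if and only if $\max_tX(t)<M$.

Finally, $X/K$ is the difference of two empirical distribution functions, and its mean $te^{-t}$ has maximum $1/e$. Each of the two deviates from its mean by more than $\eta$ in the sup norm with probability at most $2e^{-2K\eta^2}$~\cite{Massart}. Take $\eta^2=\log(4/\delta)/(2K)$.\qedd

No decoder can obtain $K$ real numbers from $K/e$ linear equations. So treating recovered values as exact is a real restriction. It is legitimate for integer signals, where one can round, but not for real signals.

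\section{Analysis of the Elimination Algorithm}\label{sec_main}

In this section $N\ge2$, $K\ge1$, $M=K+1$, and $R=C_0NM^4$ for a large absolute constant $C_0$. We may assume $\alpha\le1/4$.

\subsection{The Reference Process}

A \emph{term} is a pair $p=(l,k)$ with $l\in\Omega$ and $k\le M$. Its value is $A_p=x_ls_{lk}$. The reference process sees all these values. Its state consists of $m$, a set $T\subset\Omega$, and $m-|T|-1$ \emph{marked} terms in distinct rows and columns. A term is \emph{live} if $l\notin T$ and $k\le m$; marked terms are live. Initially $m=1$ and $T=\emptyset$.

In each round, let $\psi\in\mathbb{R}^m$ be the nonzero vector, unique up to scale, which is orthogonal to $\bs_i$ for $i\in T$ and vanishes on the columns of the marked terms. The live term maximizing $|A_p\psi_k|$ is \emph{hit}.
\begin{itemize}
\item If its row has no marked term, mark it and increase $m$ by one. This is an \emph{opening} round.
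\item Otherwise add its row to $T$ and remove that row's mark. This is a \emph{closing} round.
\end{itemize}
Every row is hit twice. The process therefore ends after $2K$ rounds, with $T=\Omega$ and $m=K+1$.

Consider a round just after the hit, before the state is updated. Let $W=\mathbb{R}^m/\mathrm{span}(\bs_i:i\in T)$ and $d=\dim W=m-|T|$. For a live term $p=(l,k)$, let $u_p$ be the class of $A_p\be_k$, so that $\by=\sum_{p\ \mathrm{live}}u_p$ in $W$. The marked terms $p_1,\dots,p_{d-1}$ and the hit term $p_d$ form the \emph{frame}. They lie in distinct columns, so $u_{p_1},\dots,u_{p_d}$ is a basis of $W$. Let $c(g)$ be the coordinate vector of $g$ in this basis. Then
\begin{align}\label{eqn_coord}
c_a(g)=\phi_a(g)/A_{p_a},
\end{align}
where the linear form $\phi_a$ depends only on the rows in $T$ and on the positions of the frame. Also, $c_d$ is proportional to $\psi$.

From the second round on, $c^-$ denotes the coordinates of the previous round; it ignores a newly read column. The terms $p_1,\dots,p_{d-1}$ belong to the previous frame, and we give them the same indices there. If the previous round was closing, its frame had two more terms, which we call \emph{dropped}. For a column $k$ available in the previous round, let $a(k)$ index the largest coordinate of $c^-(\be_k)$. Here and below, ``largest'' refers to absolute value. If $a(k)$ is not dropped, put
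\[\Lambda_k=c_d(\be_k)/c^-_{a(k)}(\be_k).\]

\subsection{Probability Bounds}

\begin{lemma}\label{lem_sep}
With probability $1-O(\alpha K^5\log N)$, the following hold in every round.
\begin{enumerate}
\item[(S1)] $|c_d(u_p)|\le1/R$ for every live $p\ne p_d$.
\item[(S2)] For every $k\le m$, the largest coordinate of $c(\be_k)$ is at least $R$ times as large as each of the others.
\item[(S3)] No $|\Lambda_k|$ lies in $[1/R,R]$. Nor does any ratio $|\Lambda_k/\Lambda_{k'}|$ with $a(k)\ne a(k')$ and $\Lambda_{k'}\ne0$.
\item[(S4)] If $i\notin T$ is not the row of $p_d$, $a<d$ and $c_a(\bs_i)\ne0$, then $|c_d(\bs_i)/c_a(\bs_i)|\notin[\frac N{N+1},\frac{N+1}N]$.
\end{enumerate}
\end{lemma}
\pf Fix a term $p$ and condition on all the other entries of $\bS$. Run the process while ignoring $p$, and let $\theta_s\in[0,\infty]$ be the value which $|A_p|$ would have to exceed for $p$ to be hit in round $s$. Stop this run when $\theta_s=0$ or when the row of $p$ enters $T$, and set the later thresholds to $\infty$.

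The true process agrees with this run up to the first $s$ with $|A_p|>\theta_s$, and $p$ is hit in that round. In particular, for every $s$, the event $|A_p|>\theta_s$ implies that $p$ is hit at some time. While $p$ is marked, $\psi$ vanishes on its column and its row is outside $T$, so $A_p$ has no effect on the hits. Hence, once $s$ is given, every frame containing $p$ is determined by the conditioning.

Suppose one of the conditions fails in round $t$. By (\ref{eqn_coord}), some term $p$ of the frame then has $|A_p|$ close to a \emph{critical value} which depends only on $s$, $t$ and the other entries.
\begin{itemize}
\item For (S1), take $p=p_d$. The critical value is $\theta_s$.
\item For (S2), take the term of the largest coordinate. For each $k$ there is one critical value, at which this coordinate equals the largest of the others in size.
\item For (S3), take $p=p_{a(k)}$. Then $\Lambda_k$ is a fixed multiple of $A_p$. The index $a(k')$ is that of the largest coordinate of $c^-(\be_{k'})$ apart from the coordinate of $p$, so neither it nor $\Lambda_{k'}$ involves $A_p$. There are at most $M(M+1)$ critical values.
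\item For (S4), take $p=p_d$. The row $\bs_i$ does not contain $p$, so there are at most $NM$ critical values.
\end{itemize}
``Close'' means within a factor $R$ in the first three cases, and within a factor $1+1/N$ in the last. By Lemma~\ref{lem_stable}(a), the conditional probability that $|A_p|$ exceeds $\theta_s$ and is within a factor $\rho$ of a given value is at most $2\beta\log\rho$ times the conditional probability that $p$ is hit. Now sum over $s,t\le2K$, over the critical values and over $p$. Since $\sum_p\PR(p\text{ is hit})=2K$, the failure probability is at most
\[(2K)^3\cdot2\beta\left((M+1)^2\log R+M\right)=O(\alpha K^5\log N).\tag*{$\square$}\]

\subsection{Required Number of Measurements}

\begin{theorem}\label{thm_main}
Let $\bx$ be any real vector with exactly $K$ nonzero coordinates. With probability at least $1-C\alpha K^5\log N$, where $C$ is an absolute constant, Alg.~\ref{alg_main} reads exactly $K+1$ measurements and returns $\bx$ after $O(NK^3)$ arithmetic operations.
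\end{theorem}
\pf Assume (S1)--(S4). Let $\xi=M^3/R$. All norms are $l_1$ norms, and $O(\cdot)$ has absolute constants. We write $\one_a$ for the $a$-th standard basis vector and $\one$ for the all-ones vector. We prove by induction that the following hold after the exchange step of each round $t\le2K$.
\begin{enumerate}
\item[(H1)] The algorithm and the reference process have the same $m$ and $T$. Moreover $F=\{j_1,\dots,j_d\}$, where $j_d=j^*$ and the largest coordinate of $c(\be_{j_a})$ is the $a$-th.
\item[(H2)] $\|c(u_p)\|\le2t/R$ for every live $p$ outside the frame.
\end{enumerate}
For $t=1$ we have $d=1$, so (H1) is immediate and (H2) follows from (S1). Assume both in round $t$.

\medskip\noindent\textbf{Step 1: the algorithm sees the frame coordinates.} There are at most $M^2$ live terms, so (H2) gives $c(\by)=\one+O(\xi)$. By (H1) and (S2), $c(\be_{j_a})$ is a multiple of $\one_a+O(M/R)$. Since $\by=\sum_ar_{j_a}\be_{j_a}$ in $W$, it follows that $c(r_{j_a}\be_{j_a})=\one_a+O(\xi)$. In particular $r_{j^*}\ne0$, and the algorithm does not stop. The observable coordinates $\hat c_a(g)=\tilde g_{j_a}/r_{j_a}$ satisfy
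\begin{align}\label{eqn_hat}
\|\hat c(g)-c(g)\|\le O(\xi)\|c(g)\|.
\end{align}
By (S2), the grouping step assigns $k$ to $j_a$ exactly when the largest coordinate of $c(\be_k)$ is the $a$-th.

\medskip\noindent\textbf{Step 2: the tie test is correct.} Note that $z_{i,j_a}=1/\hat c_a(\bs_i)$. Let $l$ be the row of $p_d$, so that $x_l\bs_l=\sum_ku_{(l,k)}$. By (H2) and (\ref{eqn_hat}), $\hat c(x_l\bs_l)=\one_d+O(\xi)$ in an opening round. In a closing round it equals $\one_a+\one_d+O(\xi)$, where $p_a$ is the marked term of row $l$. Thus $l$ passes exactly when the round is closing, and then its partner is $j_a$.

Suppose another $i$ passes, with partner $j_a$. Then $\hat c_a(\bs_i)$ and $\hat c_d(\bs_i)$ are its two largest coordinates, and (\ref{eqn_hat}) gives
\[|c_d(\bs_i)/c_a(\bs_i)-1|\le1/(2N)+O(M\xi).\]
As $M\xi=1/(C_0N)$, this contradicts (S4) for large $C_0$. So the algorithm updates $m$ and $T$ as the reference process does. If $t=2K$, then now $T=\Omega$, $F=\{j^*\}$ and $r=0$, and the algorithm returns $\bx$.

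\medskip\noindent\textbf{Step 3: the next frame.} Let $t<2K$. From now on $W$, $d$, $c$ and $j^*$ refer to round $t+1$, and $c^-$ refers to round $t$. Split $c^-(g)$ into its part $c^-_{\rm keep}(g)\in\mathbb{R}^{d-1}$ and its dropped part $c^-_{\rm drop}(g)$. We claim that $u_{p_1},\dots,u_{p_{d-1}},\be_{j^*}$ is a basis of $W$, and that the first $d-1$ coordinates $P(g)$ in this basis satisfy
\begin{align}\label{eqn_P}
\|P(g)-c^-_{\rm keep}(g)\|\le O(\xi)\|c^-_{\rm drop}(g)\|.
\end{align}
After an opening round, $W$ modulo $\be_{j^*}$ is the previous space, and $P=c^-$. After a closing round, it is the previous space modulo $\bs_l$ and $\be_{j^*}$. Up to scale, these two vectors have previous coordinates $\one_{a'}+\one_{a''}+O(\xi)$ and $\one_{a''}+O(\xi)$, where $a',a''$ are the dropped indices. Subtracting from $g$ a combination of them with coefficients $O(\|c^-_{\rm drop}(g)\|)$ cancels the dropped part. This proves the claim.

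By (\ref{eqn_P}), $\|P(g)\|\le\|c^-(g)\|$. An unmarked live term either lies in the new column, or was live and outside the previous frame. So $\|P(u_p)\|\le2t/R$ for all such terms, including $p_d$. Since $g-c_d(g)u_{p_d}$ lies in the span of the marked terms,
\begin{align}\label{eqn_change}
\big(c_1(g),\dots,c_{d-1}(g)\big)=P(g)-c_d(g)P(u_{p_d}).
\end{align}
With (S1), this gives $\|c(u_p)\|\le2t/R+(1+2t/R)/R$ outside the frame, which proves (H2) in round $t+1$. Taking $g=\be_{j^*}$ in (\ref{eqn_change}) shows that the largest coordinate of $c(\be_{j^*})$ is the $d$-th.

\medskip\noindent\textbf{Step 4: the exchanges.} By Step~1, throughout the exchange step $F=\{k_1,\dots,k_{d-1},j^*\}$ with $a(k_a)=a$. Let $g_a=\be_{k_a}/c^-_a(\be_{k_a})$. By (S2) for round $t$ and (\ref{eqn_P}), $P(g_a)=\one_a+O(M/R)$. Also $P(\by)=\one+O(\xi)$. Write
\[\by=\sum_{a<d}\gamma_ag_a+r_{j^*}\be_{j^*}\quad\text{in }W.\]
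Applying $P$ gives $\gamma_a=1+O(\xi)$. Applying $c_d$, and using $c_d(\by)=1+O(\xi)$, gives
\[r_{j^*}\,c_d(\be_{j^*})=1+O(\xi)-\sum_{a<d}(1+O(\xi))\Lambda_{k_a}.\]
By (S3), one summand on the right dominates the others, so
\begin{align}\label{eqn_obj}
|r_{j^*}\,c_d(\be_{j^*})|=(1+O(\xi))\max\{1,|\Lambda_{k_1}|,\dots,|\Lambda_{k_{d-1}}|\}.
\end{align}
The factor $c_d(\be_{j^*})$ does not change during the exchanges. The column of $p_a$ belongs to group $a$ and has $\Lambda=0$. Hence, whenever the maximum in (\ref{eqn_obj}) exceeds $1$, some exchange reduces $|r_{j^*}|$ by a factor of at least $R/2$. Conversely, every exchange made lowers the maximum, which has at most $M+1$ possible values. So the step ends after at most $M$ exchanges, with $|\Lambda_{k_a}|\le1/R$ for all $a$. Now (\ref{eqn_change}) gives $c(g_a)=\one_a+O(\xi)$, which completes (H1).

\medskip\noindent\textbf{Cost.} Keep a table of the vectors $\tilde\be_k$. Finding and making an exchange costs $O(K^2)$, and a tie test costs $O(NK^2)$. There are $2K$ full rounds, each with at most $M$ exchanges.\qedd

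The count $K+1$ cannot be lowered. Suppose $M=K<N$. Give $K-1$ fixed coordinates standard normal values, collected in a vector $G$. Give one further, uniformly chosen coordinate $l$ the value $x_l=\pm e^{-U}$, with a fair sign and $U$ uniform on $[B,2B]$. Fix $\bS$ and complete the $K-1$ fixed rows to a basis. In this basis $\by=(G+x_la_l,\ x_l\sigma_l)$ for some vector $a_l$ and scalar $\sigma_l\ne0$. As $B\to\infty$, the total variation distance between these laws for different $l$ tends to $0$. So any decoder succeeds with average probability at most $1/(N-K+1)+o(1)$.

\section{Analysis for $\alpha$ of Order $1/\log N$}\label{sec_eps}

For such $\alpha$, a constant fraction of the measurements have two leading terms within a factor $N$ of each other, and Lemma~\ref{lem_sep} is unavailable. We use a surplus of $\epsilon K$ measurements to find overdetermined subsystems of bounded size.

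\begin{theorem}\label{thm_eps}
For every $\epsilon\in(0,1]$ there are $c_\epsilon>0$ and $K_\epsilon$ with the following property. Let $K\ge K_\epsilon$ and $\alpha\le c_\epsilon/\log N$, and let $1\le|x_l|\le2^{1/\alpha}$ for $l\in\Omega$. Then a decoder which knows $K$ recovers $\bx$ exactly from at most $(1+\epsilon)K$ measurements, with probability $1-e^{-K}-O(1/N)$, using $N^{O(1/\epsilon)}/\alpha$ operations.
\end{theorem}

We use $\lceil(1+\epsilon)K\rceil$ \emph{main} columns and $\lceil\epsilon K\rceil$ \emph{reserve} columns. Replacing $\epsilon$ by $\epsilon/3$ then gives the stated count.

\subsection{Probability Bounds}

\begin{lemma}\label{lem_hall}
There are $\ell=O(1/\epsilon)$ and $\lambda,\Delta\in(0,1)$, depending only on $\epsilon$, with the following property. Let $\alpha\log N$ be small enough in terms of $\epsilon$, and put $R=e^{\Delta/\alpha}$. With probability at least $1-e^{-K}$, the following holds for \emph{all} weights $b_l>0$, $l\in\Omega$. Writing $h_k=\max_{l\in\Omega}b_l|s_{lk}|$, there is a set $J$ of at most $\ell$ main columns such that
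\begin{enumerate}
\item[(a)] $h_k^\alpha\ge\lambda\sum_lb_l^\alpha$ for all $k\in J$;
\item[(b)] fewer than $|J|$ rows $l\in\Omega$ satisfy $b_l|s_{lk}|\ge h_k/R$ for some $k\in J$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app_hall}.\qedd

For the rest of this section, $R$ is as in Lemma~\ref{lem_hall}, and
\[\Theta_0=\frac{\epsilon K}{100\log N},\hspace{0.4in}f=(\lambda\Theta_0)^{1/\alpha}/R.\]
A term is \emph{big} if $|A_p|>f$. A \emph{block} is a pair $(L,J)$, where $L\subset\{1,\dots,N\}$ is nonempty and $J$ is a set of $|L|+1\le\ell$ main columns. Its \emph{check vector} $v\in\mathbb{R}^J$ consists of the signed maximal minors of $\bS_{L,J}$, so that $\bS_{L,J}v=0$.

\begin{lemma}\label{lem_cancel}
Let $Q=N^A$, where $A$ is large enough in terms of $\epsilon$. With probability at least $1-1/N$, every block has the following properties.
\begin{enumerate}
\item[(a)] For each $k\in J$ and each bijection $\sigma:L\to J\setminus\{k\}$, $\ |v_k|\ge Q^{-1}\prod_{l\in L}|s_{l\sigma(l)}|$.
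\item[(b)] For each set $\mathcal B$ of big terms in $(\Omega\setminus L)\times J$,
\[\max_{(l,k)\in\mathcal B}|A_{(l,k)}v_k|\le Q\,\Big|\sum_{(l,k)\in\mathcal B}A_{(l,k)}v_k\Big|.\]
\end{enumerate}
\end{lemma}
\pf There are $N^{O(\ell)}$ blocks, so it is enough to consider one.

(a) A determinant is affine in each entry. By Lemma~\ref{lem_stable}(b), it is smaller in size than $\eta$ times the product of an entry and its cofactor with probability at most $\eta$. Apply this successively to the entries $s_{l\sigma(l)}$, with $\eta=Q^{-1/\ell}$, and sum over $k$ and $\sigma$.

(b) Condition on the rows in $L$, which determine $v$. A term is big with probability at most $8f^{-\alpha}$, by Lemma~\ref{lem_stable}(c). Fix a set $\mathcal B$ of terms. By Lemma~\ref{lem_stable}(b), the probability that they are all big and the inequality fails is at most $|\mathcal B|Q^{-1}(8f^{-\alpha})^{|\mathcal B|}$. The sum over $\mathcal B$ is at most $K\ell Q^{-1}\exp(8K\ell f^{-\alpha})$. This is $N^{O_\epsilon(1)}/Q$, because $Kf^{-\alpha}=O_\epsilon(\log N)$.\qedd

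\subsection{The Interval Algorithm}

Alg.~\ref{alg_int} keeps an estimate $\hat\bx$ supported on $T$, error bounds $b_i$ for $i\in T$, and the residual $r=\by-\hat\bx\bS$. For a block $(L,J)$, let $J'$ be $J$ without its last column, and let $H=\bS_{L,J'}^{-1}$. For $i\in L$, define a correction $\zeta_i$ and a new bound $b_i'$ by
\begin{align*}
B&=\Big|\sum_{k\in J}r_kv_k\Big|+\sum_{k\in J}|v_k|\Big((K+1)f+\sum_{l\in T\setminus L}b_l|s_{lk}|\Big),\\
\zeta_i&=\sum_{k\in J'}r_kH_{ki},\hspace{0.4in}b_i'=2KQB\sum_{k\in J'}|H_{ki}/v_k|.
\end{align*}

\begin{algorithm}[h]
{\small
\textbf{Start:} $T=\emptyset$ and $\hat\bx=0$.\smallskip

\textbf{Refinement:} Search for a block and an $i\in L$ such that either $i\in T$ and $b_i'\le b_i/2$, or $i\notin T$ and $|\zeta_i|>2b_i'$. Add $\zeta_i$ to $\hat x_i$, set $b_i=b_i'$, and put $i$ in $T$. Repeat as long as possible.\smallskip

\textbf{Tie test:} Add to $T$ every $i$ for which two ratios $z_{i,j}=r_j/s_{ij}$ in reserve columns satisfy $|z_{i,j}/z_{i,j'}-1|\le N^{-5}$.\smallskip

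\textbf{Output:} The solution of $\by=\hat\bx\bS$ supported on $T$.
}
\caption{The interval algorithm.}\label{alg_int}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm_eps}}

Assume the events of Lemmas~\ref{lem_hall} and~\ref{lem_cancel}.

\medskip\noindent\textbf{Step 1: the bounds are valid.} We show by induction that $T\subset\Omega$ and $|x_i-\hat x_i|\le b_i\le2^{1/\alpha}$ for $i\in T$. For a block, let $\nu_k=\sum_{l\notin L}(x_l-\hat x_l)s_{lk}$, so that $\sum_Jr_kv_k=\sum_J\nu_kv_k$. Let $\mathcal B$ consist of the big terms in $(\Omega\setminus(T\cup L))\times J$. The rest of $\nu_k$ is bounded by the bracket in the definition of $B$. Hence $|\sum_{\mathcal B}A_{(l,k)}v_k|\le B$, and Lemma~\ref{lem_cancel}(b) gives
\[|\nu_kv_k|\le KQB+B\le2KQB.\]
Since $\zeta_i-(x_i-\hat x_i)=\sum_{J'}\nu_kH_{ki}$, the corrected estimate has error at most $b_i'$. If $i\notin T$ and $|\zeta_i|>2b_i'$, it follows that $|x_i|>b_i'$. This completes the induction.

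\medskip\noindent\textbf{Step 2: the refinement ends.} We have $B\ge f|v_k|$ for each $k$, and $\sum_{J'}s_{ik}H_{ki}=1$. So $b_i'\ge f/\max_k|s_{ik}|$. By Lemma~\ref{lem_stable}(c), all entries in the rows of $\Omega$ are at most $N^{3/\alpha}$ in size, with probability $1-O(1/N)$. Then each bound is halved $O_\epsilon(\alpha^{-1}\log N)$ times. Each search takes $N^{O(\ell)}$ operations.

\medskip\noindent\textbf{Step 3: it ends with a small error.} Put $b_l=|x_l|$ for $l\in\Omega\setminus T$. We claim that $\sum_{\Omega}b_l^\alpha<\Theta_0$ at the end of the refinement. Suppose not. Take the set $J_0$ given by Lemma~\ref{lem_hall}; then $f\le h_k/R$ for $k\in J_0$.

Consider the numbers $a_{lk}=b_l|s_{lk}|/h_k\le1$, for $l\in\Omega$ and $k\in J_0$. Fewer than $\ell^2$ of them are at least $1/R$. Let $\omega_s=Q^{-(10\ell)^s}$, and choose $c_\epsilon$ so small that $\omega_{\ell^2}\ge1/R$. Then for some $s<\ell^2$, no $a_{lk}$ lies in $(\omega^{10\ell},\omega]$, where $\omega=\omega_s\le1/Q$.

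Join $l$ to $k$ if $a_{lk}>\omega$. Each column of $J_0$ has a neighbor, and $J_0$ has fewer neighbors than members. Let $J\subset J_0$ be minimal with the latter property, and let $L$ be its set of neighbors. Minimality gives $|L|=|J|-1\ge1$. By Hall's theorem, $L$ can be matched with $J\setminus\{k\}$ for every $k\in J$.

The ratio $b_i'/b_i$ does not depend on the units in which rows and columns are measured, so we may take $b_l=1$ and $h_k=1$. In these units the entries of the block are at most $1$ in size. The other entries of $\bS_{\Omega,J}$, and $f$, are at most $\omega^{10\ell}$. By Lemma~\ref{lem_cancel}(a) and Cramer's rule,
\[\omega^\ell/Q\le|v_k|\le\ell!,\hspace{0.3in}|H_{ki}|\le\ell!\,Q\omega^{-\ell},\hspace{0.3in}B=O_\ell(K\omega^{10\ell}).\]
Hence $b_i'/b_i=O_\ell(K^2Q^3\omega^{8\ell})<1/4$ for all $i\in L$, when $A$ is large. If $i\in T$, this allows a refinement. If $i\notin T$, then $|\zeta_i|\ge b_i-b_i'>2b_i'$, which also allows one. This contradiction proves the claim.

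\medskip\noindent\textbf{Step 4: the reserve columns complete the support.} Condition on the main columns. If $\Theta_0\le1$, Step~3 already gives $T=\Omega$. Otherwise let $i\in\Omega\setminus T$. In a reserve column, $r_j=x_is_{ij}+\theta Z$, where $\theta\le\Theta_0^{1/\alpha}$ and $Z\sim S(\alpha,1)$ is independent of $s_{ij}$. Call the column good if $|Z|\le1$ and $|s_{ij}|>10N^5\Theta_0^{1/\alpha}$. Two good columns make $i$ pass the tie test.

For small $\alpha$, $\PR(|Z|\le1)\PR(|Z|>1)\ge1/5$. So by Lemma~\ref{lem_stable}(a), a column is good with probability at least
\[\tfrac15(10N^5)^{-\beta}\,\Theta_0^{-1-\beta}\ge\frac1{10\Theta_0}.\]
The number of good columns is binomial with mean at least $10\log N$. With probability $1-O(1/N)$, it is at least $2$ for every such $i$.

For $i\notin\Omega$, the reserve entries of $\bs_i$ are independent of $r$. By Lemma~\ref{lem_stable}(b), a given pair of columns ties with probability at most $N^{-5}$. A union bound shows that $T=\Omega$ with probability $1-O(1/N)$, and then the output is $\bx$.\qedd

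\section{Measurement Noise}\label{sec_noise}

Neither decoder needs exact measurements to find the support. Suppose we observe $\by+\mathbf{n}$.

For Alg.~\ref{alg_main}, assume $|n_k|\le\min_{l\in\Omega}|x_ls_{lk}|/(C_0NM^4)$, and stop when $|T|=K$. Each $n_k\be_k$ is a live term times a factor of size at most $1/(C_0NM^4)$. So $\|c(\mathbf{n})\|=O(\xi)$ in every round. The proof of Theorem~\ref{thm_main} uses $\by$ only through $c(\by)=\one+O(\xi)$, and it again gives $T=\Omega$.

For Alg.~\ref{alg_int}, assume $|n_k|\le f$, where the noise may depend on $\by$ but not otherwise on $\bS$. The term $(K+1)f$ in $B$ already allows for this, as does the factor $10$ in Step~4. So $T=\Omega$ with the same probability. In particular, the measurements may be rounded to multiples of $f$.

With this rounding, $\alpha$ cannot be much larger for any decoder. Let $\bx$ be the indicator of a uniformly random $K$-set, and let $Y_j$ be the integer nearest to $y_j/f$. Lemma~\ref{lem_stable}(c) and $Kf^{-\alpha}=O_\epsilon(\log N)$ give $E\log(1+|Y_j|)=O_\epsilon(\alpha^{-1}\log\log N)$. Comparing with the law proportional to $(1+|n|)^{-2}$ shows that the entropy of $Y_j$ is at most $2E\log(1+|Y_j|)+O(1)$. By Fano's inequality, finding $\Omega$ with probability $1/2$ from $2K$ such measurements requires
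\[\alpha=O_\epsilon\left(\frac{\log\log N}{\log(N/K)}\right).\]

\section{Future Work}

\begin{enumerate}
\item \textbf{Exactly $K+1$ for larger $\alpha$.} The factor $K^5$ comes from a union bound and is probably wasteful. We do not know whether $K+1$ measurements can be decoded efficiently whenever $\alpha\log N\to0$.
\item \textbf{A faster interval algorithm.} Alg.~\ref{alg_int} searches through all blocks. A search guided by the large entries of $\bS$ might remove the dependence of the exponent on $\epsilon$.
\end{enumerate}

\section{Conclusion}

The recovery of two coordinates from three L0 projections is the first case of a general fact. When recovered values are treated as exact, ties find all $K$ coordinates from about $K/e$ measurements. When each real value is paid for with one equation, ties find them from exactly $K+1$, in polynomial time and for polynomially small $\alpha$. A surplus of $\epsilon K$ measurements allows $\alpha$ of order $1/\log N$. The extra measurements that efficient decoders use with Gaussian matrices are therefore not a necessary price of i.i.d.\ entries.

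\appendix

\section{Proof of Lemma~\ref{lem_stable}}\label{app_stable}

(a) We have $\PR(|Z|>t)=E\left(1-\exp(-|q(u)|^\beta t^{-\beta})\right)$. The first inequality follows from the concavity of $1-e^{-x}$. For the second, apply the first at $\max(t,a)$ and use $1-\rho^{-\beta}\le\beta\log\rho$.

(b) The event confines $|Z|$ to an interval whose endpoints have ratio $(1+\eta)/(1-\eta)\le e^{3\eta}$. Use (a) and $\beta\le1/3$.

(c) The truncation inequality for characteristic functions gives
\[\PR(|Z|>t)\le\frac t2\int_{-2/t}^{2/t}\left(1-e^{-|s|^\alpha}\right)ds\le2(2/t)^\alpha.\]

(d) Given the uniform variables, the numbers $(b_l|Z_l|)^{-\beta}$ are independent exponentials. Multiply them by their total rate, so that their minimum $w$ is $exp(1)$. Given $w$ and the index attaining it, the others fall below $\rho^\beta w$ independently. By lack of memory, $D$ is dominated by a Poisson variable with mean $(\rho^\beta-1)w$. Averaging over $w$ gives a geometric law, so $\PR(D\ge n)\le(1-\rho^{-\beta})^n$.\qedd

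\section{Proof of Lemma~\ref{lem_hall}}\label{app_hall}

Let $\gamma=\epsilon/6$, $n_0=\lceil1/\gamma\rceil$ and $\ell=2n_0+2$. Normalize the weights so that $\sum_lb_l^\alpha=K$. We may assume $K^\alpha\le2$. Join a row $l\in\Omega$ to a main column $k$ if $b_l|s_{lk}|\ge h_k/R$. Every column has a neighbor, and there are at most $2K$ columns. Each of the first three steps below fails with probability at most $e^{-K}/3$.

\medskip\noindent\textbf{Step 1: for all weights, at most $\gamma K$ columns have $h_k^\alpha<\lambda K$.} Round each $b_l^\alpha$ down to a multiple of $1/2$, and call the new weights $\bar b_l$. There are at most $\binom{3K}K\le8^K$ outcomes, and $\sum_l\bar b_l^\alpha\ge K/2$. For a fixed outcome, $h_k\ge|\sum_l\bar b_ls_{lk}|/K$. These lower bounds are independent over $k$, and each is below $(\lambda K)^{1/\alpha}$ with probability at most $\pi=\PR(|Z|^\alpha<4\lambda)$. So the step fails with probability at most $8^K4^K\pi^{\gamma K}$. As $\alpha\to0$, $\pi\to e^{-1/(4\lambda)}$. It suffices to take $\lambda$, and then $\alpha$, small enough.

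\medskip\noindent\textbf{Step 2: at most $\gamma K$ columns have $\max_{l\in\Omega}|s_{lk}|^\alpha>\mu K$.} By Lemma~\ref{lem_stable}(c), this fails with probability at most $4^K(4/\mu)^{\gamma K}$. Take $\mu$ large enough.

Delete the exceptional columns of Steps~1 and~2. Since $R^\alpha=e^\Delta\le e$, every row which still has a neighbor satisfies $b_l^\alpha\ge\lambda':=\lambda/(e\mu)$.

\medskip\noindent\textbf{Step 3: the graph is sparse.} Let $\deg_L(k)$ be the number of neighbors of $k$ in $L$. We show that, for all weights and all sets $L$ of rows with $b_l^\alpha\ge\lambda'$,
\begin{align}\label{eqn_sparse}
\sum_k(\deg_L(k)-1)_+\le|L|+\gamma K.
\end{align}
Round the weights in $L$ down to powers of $R$. The numbers $\bar b_l^\alpha$ lie in the set $V$ of powers of $e^\Delta$ that are at least $\lambda'/e$, and their sum is at most $K$. So for a given $L$, the number of outcomes is at most
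\[e^K\Big(\sum_{v\in V}e^{-v}\Big)^{|L|}\le e^K(C_1/\Delta)^{|L|},\]
where $C_1\ge1$ depends only on $\lambda'$.

Fix $L$ and an outcome. Let $D_k$ be the count in Lemma~\ref{lem_stable}(d) for the numbers $\bar b_l|s_{lk}|$, $l\in L$, with $\rho=R^2$. Then $D_k\ge\deg_L(k)-1$. The $D_k$ are independent, and $\PR(D_k\ge n)\le(4\Delta)^n$. Summing over the ways to split an integer $n$ among at most $2K$ columns gives
\[\PR\Big(\sum_kD_k\ge n\Big)\le2^{2K+n}(4\Delta)^n.\]
Take $n=\lceil|L|+\gamma K\rceil$ and $\Delta\le1/8$. In the union bound over $L$ and the outcomes, the powers $\Delta^{|L|}$ cancel. So (\ref{eqn_sparse}) fails with probability at most $(64eC_1)^K(8\Delta)^{\gamma K}$. Take $\Delta$ small enough.

\medskip\noindent\textbf{Step 4: a small overdetermined set exists.} Call a set of surviving columns \emph{deficient} if it has fewer neighbors than members. If a deficient set has $n\le2n_0+1$ neighbors, any $n+1$ of its columns form the required set $J$. Suppose there is no such set.

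The \emph{surplus} of a subgraph is its number of columns minus its number of rows. The surviving graph has surplus at least $(\epsilon-2\gamma)K=4\gamma K$. Components with at most $n_0$ rows have surplus at most $0$; discard them. At most $K/n_0\le\gamma K$ components remain. By (\ref{eqn_sparse}) applied to their rows, their edges outnumber their vertices by at most $\gamma K$. Their cycle rank is therefore at most $2\gamma K$, and deleting at most $2\gamma K$ columns leaves a forest. This forest has surplus at least $2\gamma K$.

Root each tree at a row. A subtree rooted at a row contains all the neighbors of its columns, so its surplus is at most $0$ if it has at most $n_0$ rows. Hence a subtree rooted at a column has surplus at most $1$ if each child subtree has at most $n_0$ rows. While some tree has more than $n_0$ rows, choose a deepest vertex whose subtree has more than $n_0$ rows.
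\begin{itemize}
\item If the vertex is a column, its subtree has surplus at most $1$. Remove the subtree.
\item If the vertex is a row, each child subtree has surplus at most $1$. No two have surplus $1$, since their columns would form a deficient set with at most $2n_0+1$ neighbors. So the subtree of the row has surplus at most $0$. Remove it, together with its parent column if there is one.
\end{itemize}
The remaining columns keep all their neighbors, so the procedure can be repeated. Each removal takes away more than $n_0$ rows and a surplus of at most $1$. The trees left at the end have surplus at most $0$. So the forest had surplus at most $K/n_0\le\gamma K$, a contradiction.\qedd

\end{document}
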